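# Volatility estimation under one-sided errors with coarse or missing time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson point process of known intensity $n\lambda$ is observed above the graph of a continuous semi-martingale, but the time of each point is known only up to an interval of length $\Delta$. With exact times, the optimal rate for estimating the volatility is $n^{-1/3}$. For a Brownian boundary with constant volatility we prove the lower bound $n^{-1/8}\Delta^{5/16}$ whenever $n\lambda\Delta^{3/2}\ge1$. Given bounds on the volatility, an explicit estimator attains this rate when $n\lambda\Delta^{3/2}\ge(\log n)^6$. It also does so for continuous semi-martingale volatility with bounded coefficients if, in addition, $\Delta=O(n^{-2/11})$. In particular, a constant volatility can be estimated at rate $n^{-1/8}$ with no time stamps at all. In that case we determine the exact local minimax constant, which is a functional of Brownian local time.

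## 1. Introduction

Let an efficient log-price follow a continuous Itô semi-martingale
$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1],$$
and let ask quotes be scattered above its graph. In the model of Bibinger, Jirak and Reiß [6], the quotes are the points $(T_j,Y_j)=(T_j,X_{T_j}+E_j)$. Here $(T_j,E_j)$ is a Poisson point process (PPP) of intensity $n\lambda$ on $[0,1]\times[0,\infty)$, independent of the underlying filtration. These authors estimate $IV=\int_0^1\sigma_t^2dt$ at the optimal rate $n^{-1/3}$, using the lowest quotes on time intervals of length of order $n^{-2/3}$.

Their method needs a clock that resolves these intervals. We ask how far this requirement can be relaxed. The question arises in both applications proposed in [6]: many orders can share one time stamp, and all tree rings of one year share a date.

Suppose that $N=\Delta^{-1}\in\mathbb N$ and that we observe only the pairs $(\lfloor T_j/\Delta\rfloor,Y_j)$. For $\Delta=1$ all temporal information is lost. Divide the heights by $\sqrt\Delta$ and put $X^k_t=\Delta^{-1/2}X_{(k-1+t)\Delta}$. Given $X$, the heights in the $N$ bins form independent PPPs $\Pi_k$ on $\mathbb R$ with intensities $KA_k$, where
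$$K=n\lambda\Delta^{3/2},\qquad A_k(y)=\int_0^1\mathbf 1(X^k_t\le y)\,dt .$$
For a Brownian boundary, the primitive of $A_k$ is the Brownian area $\int_0^1(y-X_t^k)_+dt$, which governs the local minima in [6]. A minimum uses only the foot of this curve. We use the roughness of its second derivative over the whole range.

The resulting rate is
$$\rho_n=\Delta^{1/2}K^{-1/8}=(n\lambda)^{-1/8}\Delta^{5/16}=(n\lambda)^{-1/3}K^{5/24}.$$
For constant volatility, $\rho_n$ is a lower bound for all $K\ge1$, and it is attained for $K\ge(\log n)^6$. Thus the resolution $n^{-2/3}$ is necessary for the rate $n^{-1/3}$. On the other hand, for large $K$ the noisy, unordered quotes give a faster rate than exact observation of all the prices $X_{k\Delta}$, which yields only $\Delta^{1/2}$. For $\Delta=1$ and constant volatility we also find the exact asymptotic risk.

The theory of [6] has been extended to spot volatility [3], jump detection [5] and other noise tails [4]. All these works use the temporal order of the quotes. Under centred noise, Liu, Kong and Jing [14] study several observations per time stamp, in a setting where pre-averaging loses no efficiency. Our concern is the regime where the missing order changes the rate.

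Several tools are classical. The quadratic variation of local time in the space variable goes back to Bouleau and Yor [7]. Our identity (A.3) is of the same kind as the representations used for the $L^2$-modulus of Brownian local time [9, 12]. Lower bounds that reveal the signal on a time grid appear in [6, 11]. Here that device gives independent bins but says nothing about the information within a bin. To bound this information, we pass to the space variable by the Ray–Knight theorem. We then vary the roughness of the local time while preserving exactly its mass on every cell of a spatial grid.

Section 2 constructs the estimator and Section 3 gives its rate. Section 4 contains the lower bound and the exact constant, and Section 5 a discussion. Proofs are in the Appendix.

## 2. Volatility estimation based on occupation times

Write $\gamma_t=\sigma_t^{-2}$, let $\bar\gamma_k$ be its average over bin $k$, and let $\ell_k=A_k'$ be the occupation density. With $h=K^{-1/4}$ and $F(x)=e^{-x^2/(2h^2)}$, the quantity
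$$V_k=-\frac14\iint F''(x-y)\,\ell_k(x)\ell_k(y)\,dx\,dy$$
is a smoothed quadratic variation of $\ell_k$. For constant volatility and no drift, its mean is exactly
$$\Psi(\gamma)=\Big(h+\sqrt{h^2+1/\gamma}\Big)^{-2}.$$
This relation has an explicit inverse: $G(v)=v^{-1}-2hv^{-1/2}$ satisfies $G(\Psi(\gamma))=1/\gamma$.

Integration by parts suggests estimating $V_k$ by a $U$-statistic with kernel $F^{(4)}$. Since $\Pi_k$ has infinitely many points, we cut it off slightly above the maximum of $X^k$. Split $\Pi_k$ into $\Pi_k'$ and $\Pi_k''$ by independent fair coin tosses. With $\varepsilon_n=(\log n)^{-2}$, set
$$U_k=2+\min\big\{u\in\mathbb Z:\ \Pi_k'((u-1,u])\ge(1-\varepsilon_n)K/2\big\},\qquad \chi_k(y)=1\wedge(U_k+1-y)_+,$$
$$\widehat V_k=K^{-2}\sum_{y\ne y'\in\Pi_k''}F^{(4)}(y-y')\chi_k(y)\chi_k(y')-\frac12 ,$$
where the sum is over ordered pairs.

As in [6], we average over a coarser grid before inverting. Put $r=\lceil(h/\Delta)^{1/2}\rceil$ and partition $\{1,\dots,N\}$ into blocks $B$ of consecutive indices with $r\le|B|<2r$. Given an upper bound $\sigma_+$ for the volatility, let $v_0=\frac12(\sigma_++2)^{-2}$ and
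$$\widehat{IV}=\sum_B|B|\,\Delta\;G\Big(v_0\vee\frac1{|B|}\sum_{k\in B}\widehat V_k\Big).$$

## 3. The convergence rate of the estimator

**Assumption 3.1.** The volatility satisfies $d\sigma_t=\tilde a_tdt+\tilde\sigma_tdW_t+\tilde\eta_tdW_t^\perp$, with $W^\perp$ a Brownian motion independent of $W$. The processes $a,\tilde a,\tilde\sigma,\tilde\eta$ are progressively measurable and bounded, and $0<\sigma_-\le\sigma_t\le\sigma_+$. The constants $\lambda$ and $\sigma_+$ are known. The resolution $\Delta=\Delta_n$ satisfies $K\ge(\log n)^6$.

We write $\lesssim$ for inequality up to a constant and $\mathbb E_k$ for expectation given everything up to time $k\Delta$. Let $X_k^*=\max_tX_t^k$, and note that $\rho_n=\sqrt{h\Delta}$.

**Proposition 3.2.** *Under Assumption 3.1, with probability tending to one, $U_k\in[X_k^*+1,X_k^*+4]$ for all $k$. If every $U_k$ outside this interval is replaced by $X_k^*+1$, then uniformly in $k$*
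$$\big|\mathbb E_{k-1}[\widehat V_k-\Psi(\bar\gamma_k)]\big|\lesssim\rho_n,\qquad \mathbb E_{k-1}\big[(\widehat V_k-\Psi(\bar\gamma_k))^2\big]\lesssim h .$$

Each bin therefore measures the harmonic mean $1/\bar\gamma_k$ of the squared volatility. Put $IV_\Delta=\Delta\sum_k1/\bar\gamma_k$.

**Theorem 3.3.** *Under Assumption 3.1,*
$$\widehat{IV}-IV_\Delta=O_{\mathbb P}(\rho_n),\qquad 0\le IV-IV_\Delta=O_{\mathbb P}(\Delta).$$
*Hence $\widehat{IV}-IV=O_{\mathbb P}(n^{-1/8}\Delta^{5/16})$ if $\sigma$ is constant or if $\Delta=O(n^{-2/11})$.*

## 4. Lower bound for the rate and the exact constant

In this section $X=\sigma W$ with an unknown constant $\sigma>0$. Infima extend over all estimators based on $\Pi_1,\dots,\Pi_N$, including randomised ones.

**Theorem 4.1.** *For every $\sigma_0>0$ there is $c>0$ such that, for all $n,\lambda,\Delta$ with $K\ge1$,*
$$\inf_{\hat\sigma^2}\ \max_{\sigma^2\in\{\sigma_0^2,\ \sigma_0^2+2c\rho_n\}}\mathbb P_\sigma\big(|\hat\sigma^2-\sigma^2|\ge c\rho_n\big)\ge\frac14 .$$

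For an occupation density $\ell$ with primitive $A(y)=\int_{-\infty}^y\ell$, define
$$\Xi(\ell)=\int_{\{\ell>0\}}\Big(\frac{\ell(y)}{A(y)}\Big)^{1/4}dy .$$
Let $L$ be the local time of a standard Brownian motion at time one. In terms of the area function $H(x)=\int_0^1(x+W_t)_+dt$ of [6], $\Xi(L)$ has the law of $\int(H''/H')^{1/4}$.

**Theorem 4.2.** *Let $\Delta=1$, fix $\lambda,\sigma_0>0$, and put*
$$\mathcal R_n(c)=\inf_{\hat\sigma^2}\ \sup_{|\sigma^2-\sigma_0^2|\le c(n\lambda)^{-1/8}}(n\lambda)^{1/4}\,\mathbb E_\sigma\big[(\hat\sigma^2-\sigma^2)^2\big].$$
*Then*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\mathcal R_n(c)=\lim_{c\to\infty}\limsup_{n\to\infty}\mathcal R_n(c)=\frac{16}3\,\sigma_0^{15/4}\;\mathbb E\Big[\frac1{\Xi(L)}\Big]\in(0,\infty).$$

Both proofs start from the following reductions, in which $s=1/\sigma$.

**1. One bin.** The data are a function of $N$ independent copies of $(X_1,\Pi)$, where $\Pi$ has conditional intensity $K\int_0^1\mathbf 1(X_t\le y)dt$. Indeed, it suffices to shift each copy by the sum of the preceding endpoints.

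**2. A random horizon.** Let $\tau$ be independent of $X$, with a continuous density $w$ of compact support in $(0,\infty)$. From now on $\ell$ is the occupation density of $X$ on $[0,\tau]$, and $\Pi$ has conditional intensity $KA$. Denote the joint law by $P_s$.

Dividing heights by $\sqrt\tau$ gives the experiment of step 1 with $K\tau^{3/2}$ in place of $K$. If $\tau\ge1$, that experiment can therefore be generated from $(\tau,X_\tau,\Pi)$ by thinning. If $\tau\le1$, the converse holds. Neither operation depends on $s$.

**3. The space variable.** We use the Ray–Knight theorem in the form due to Biane and Yor [2] and Leuridan [13]; see also [15, Section 2]. For $x>0$ and $u>0$, let $Q_{s,x,u}$ be the following law of $\ell$:

- $\ell(0)=u$;
- $(s^{-2}\ell(y))_{y\ge0}$ is a squared Bessel process of dimension 2 up to $x$, and of dimension 0 afterwards;
- $(s^{-2}\ell(-y))_{y\ge0}$ is an independent squared Bessel process of dimension 0.

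For $x<0$, reflect this description. Then for measurable $\varphi\ge0$,
$$E_s[\varphi(X_\tau,\ell)]=\int_{\mathbb R}\int_0^\infty Q_{s,x,u}\Big[\varphi(x,\ell)\,w\Big(\int\ell\Big)\Big]\,du\,dx. \tag{4.1}$$
The cited result is the case $s=1$. The general case follows by a time change.

A squared Bessel process of dimension 0 started at $v$ is absorbed by time $t$ with probability $e^{-v/(2t)}$. Given its absorption time, it is a squared Bessel bridge of dimension 4 ending at zero [16].

The points $0$ and $x$ thus cut the range of $X$ into three intervals, and on each we can write $\ell=|b|^2$. On the middle interval, $b$ is a planar Brownian motion of variance $s^2$ started from $(\sqrt u,0)$. On each outer interval, $b$ is four-dimensional and runs from $(\sqrt\ell,0,0,0)$ at the inner end to zero. The *skeleton* consists of $x$, $u$, the final value of the planar motion and the two outer lengths. Under $Q_{s,x,u}$ and given the skeleton, the three processes $b$ are independent Brownian bridges of variance $s^2$.

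**4. Cells.** Divide each of the three intervals $[y_0,y_0+l]$ into $J$ cells by the knots $y_0+l(k/J)^2$. The *frame* consists of the skeleton and the values of $b$ at the knots. The quadratic spacing compensates for the small intensity near the minimum of $X$.

We cannot reveal $b$ itself, because its quadratic variation determines $s$. Appendix B introduces coordinates on each cell which can be revealed. Together with the frame, they carry Fisher information $O(J)$. Given these variables, $\Pi$ carries information $O(KJ^{-3})$. Balancing the two terms gives $K^{1/4}$ per bin.

## 5. Discussion

When $K$ is large, the bins are too long for comparisons between them to be efficient. The optimal rate comes from the fine structure of the quotes within each bin. By the proof of Theorem 4.2, the information at level $y$ is proportional to $(\ell(y)/A(y))^{1/4}$, so every level visited by the price contributes.

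Some cases remain open. Theorem 3.3 does not cover the window $1\ll K<(\log n)^6$, although the lower bound holds there. For stochastic volatility and $\Delta\gg n^{-2/11}$, we do not know whether the extra error of order $\Delta$ in estimating $IV$ can be avoided. The exact constant is proved only for $\Delta=1$. We have not treated jumps or the regression version of the model.

## Appendix A. Proofs of Section 3

### Proof of Proposition 3.2

We condition on the past, drop the index $k$ and work on the rescaled bin $[0,1]$. There the drift of $X$ and all coefficients of the semi-martingale $\gamma$ are $O(\sqrt\Delta)$. We write $\|\cdot\|_p$ for norms of random variables.

The Barlow–Yor inequality [1] bounds the $p$-norm of the maximal local time of a continuous semi-martingale $M+D$ by $C_p\|\langle M\rangle_1^{1/2}+\int|dD|\|_p$. Since $\sigma\ge\sigma_-$, all moments of $\ell^*=\sup\ell$ are bounded. The range of $X$ has Gaussian tails, so also $\int\|\ell(x)\|_2dx\lesssim1$.

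*Step 1: the cut-off.* Outside an event of probability $O(\varepsilon_n^{-1}e^{-c/\varepsilon_n})$, the path moves by at most one on every time interval of length $2\varepsilon_n$. Then $A(u)\le1-2\varepsilon_n$ for $u<X^*-1$, while $A=1$ above $X^*$.

By the Poisson tail bounds, an integer $u<X^*-1$ passes the test defining $U$ with probability at most $e^{-cK\varepsilon_n^2}$. The first integer $u\ge X^*+1$ fails it with at most this probability. Integers below $\min X$ cannot pass. Since $K\varepsilon_n^2\ge(\log n)^2$ and $N\lesssim n$, a union bound proves the first claim. From now on $U$ denotes the modified cut-off, which is a function of $(X,\Pi')$.

*Step 2: two occupation estimates.* For $\Phi\in C_b^2$, Itô's formula and integration by parts give
$$\frac12\int_0^t\Phi''(X_u)du=[\gamma\Phi(X)]_0^t-\int_0^t\Phi(X)d\gamma-\int_0^t\Phi'(X)\,d\langle X,\gamma\rangle-\int_0^t\gamma\Phi'(X)dX .$$
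Hence
$$\Big\|\sup_t\Big|\int_0^t\Phi''(X_u)du\Big|\Big\|_4\lesssim\sup|\Phi|+\Big\|\int_0^1|\Phi'(X_u)|^2du\Big\|_2^{1/2}.$$
For $\Phi(x)=e^{i\omega x}$, this and $|\hat\ell|\le1$ yield $\mathbb E|\hat\ell(\omega)|^2\lesssim\omega^{-2}$. By Plancherel's identity,
$$\mathbb E\int(F'''*\ell)^2\lesssim\int(F'')^2\lesssim h^{-3}. \tag{A.1}$$
For $\Phi'=F(x-\cdot)$, it shows that $M^*(x)=\sup_t|\int_0^tF'(x-X_u)du|$ satisfies $\|M^*(x)\|_4\lesssim\sqrt h$. Consequently $M_t=\int_0^tF'(X_t-X_u)du$ satisfies
$$\mathbb E\int_0^1M_t^2dt\le\int\|M^*(x)\|_4^2\,\|\ell(x)\|_2\,dx\lesssim h. \tag{A.2}$$

*Step 3: the Poisson error.* Condition on $X$ and $\Pi'$. Then $\Pi''$ has intensity $KA/2$, and $(\chi A)'=\ell-\mathbf 1_{[U,U+1]}$. The conditional mean of $\widehat V$ is
$$-\frac14\iint F''(x-y)(\chi A)'(x)(\chi A)'(y)\,dx\,dy-\frac12=V+\frac12\int_U^{U+1}F''*\ell-\frac{F(1)}2 .$$
Since $U\ge X^*+1$, this equals $V+O(Ke^{-\sqrt K/2})=V+O(\rho_n)$.

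A Poisson $U$-statistic with symmetric kernel $f$ and intensity measure $\nu$ has variance $4\int(\int f\,d\nu)^2d\nu+2\iint f^2d\nu\, d\nu$. The conditional variance of $\widehat V$ is therefore at most a constant times
$$K^{-1}\int\big((F'''*\ell)^2+(F'')^2\big)+K^{-2}(X^*-\min X+5)\int(F^{(4)})^2 .$$
By (A.1), the expectation of this bound is $O(K^{-1}h^{-3}+K^{-2}h^{-7})=O(h)$.

*Step 4: the signal.* Let $P_t=\int_0^tF(X_t-X_u)du$, so that $0\le P_t\lesssim h\ell^*$. By Itô's formula and the stochastic Fubini theorem,
$$dP_t=dt+M_t\,dX_t+\frac{\sigma_t^2}2\Big(\int_0^tF''(X_t-X_u)du\Big)dt .$$
Multiplying by $\gamma_t$ and integrating by parts, we obtain
$$V=\bar\gamma-\gamma_1P_1+\int_0^1\gamma M\,dX+\int_0^1P\,d\gamma+\int_0^1M\,d\langle X,\gamma\rangle. \tag{A.3}$$
By (A.2), $V-\bar\gamma+\gamma_0P_1$ is the sum of a centred variable with 2-norm $O(\sqrt h)$ and a remainder with 2-norm $O(\sqrt{h\Delta})$.

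It remains to compute $\mathbb EP_1$. Let $F_t=F*N(0,\sigma_0^2t)$ and $h_t^2=h^2+\sigma_0^2t$. Then $F_t(0)=h/h_t$ and $\int(|F_t'|+|F_t''|)\lesssim h/h_t^2$. Apply Itô's formula to $F_{1-t}(X_t-X_u)$ for $t\in[u,1]$, and integrate over $u$. Using $\int_0^t|f(X_t-X_u)|du\le\ell^*\int|f|$, we get
$$\Big|\mathbb EP_1-\int_0^1\frac h{h_t}dt\Big|\lesssim\sqrt\Delta\int_0^1\frac h{h_t^2}dt\lesssim\sqrt\Delta\,h\log(e/h)\lesssim\rho_n .$$
Direct integration gives $\gamma_0\int_0^1h/h_t\,dt=\gamma_0-\Psi(\gamma_0)$. The function $\gamma-\Psi(\gamma)$ and its derivative are $O(h)$ on compact subsets of $(0,\infty)$. Replacing $\gamma_0$ by $\bar\gamma$ in it therefore costs $O(h\sqrt\Delta)$ in 2-norm. Together with $\|P_1\|_2\lesssim h$ and Step 3, this proves both bounds. ∎

### Proof of Theorem 3.3

We may use the modified cut-offs. Let $v_B$ and $e_B$ be the averages over $B$ of $\Psi(\bar\gamma_k)$ and $\widehat V_k-\Psi(\bar\gamma_k)$. Proposition 3.2 gives $\mathbb Ee_B^2\lesssim h/r+\rho_n^2\lesssim\rho_n$. Since $v_B\ge2v_0$,
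$$G(v_0\vee(v_B+e_B))=G(v_B)+G'(v_B)e_B+O(e_B^2).$$
Replace $G'(v_B)$ by the value of $G'(\Psi(\gamma_t))$ at the start of the block. The resulting error has 1-norm $O(\sqrt{r\Delta}\,\|e_B\|_2)=O(\rho_n)$. The coefficients are now predictable and bounded. By Proposition 3.2, the linear terms contribute $O(\Delta\sqrt{Nh}+\rho_n)=O(\rho_n)$ to $\widehat{IV}$ in 1-norm.

If $r=1$, then $\sum_B|B|\Delta G(v_B)=IV_\Delta$. If $r>1$, expand $G(\Psi(\bar\gamma_k))$ around $v_B$. The linear terms cancel, so the two quantities differ by $O(r\Delta)=O(\rho_n)$ in 1-norm. Finally, expanding the convex function $1/\gamma$ around $\bar\gamma_k$ gives $IV-IV_\Delta\ge0$ and $\mathbb E[IV-IV_\Delta]\lesssim\Delta$. ∎

## Appendix B. Proofs of Section 4

Throughout, $s$ ranges over a compact subset of $(0,\infty)$, and constants may depend on this set and on $w$. A dot denotes differentiation with respect to $\log s$, and all scores refer to this parameter. We abbreviate $Q=Q_{s,x,u}$, and under $Q$ we also write $\tau=\int\ell$.

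### B.1. A single cell

Let $b=m+s\beta$ on $[0,1]$, where $m$ is affine and $\beta$ is a standard Brownian bridge in $\mathbb R^d$, $d\in\{2,4\}$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1];\mathbb R^d)$. Let $\mathsf P$ project each coordinate onto the span of $\sin(\pi jt)$, $j\le50$. Its rank is $D=50d\ge100$.

The vector $v=\mathsf Pb$ has law $N(\mathsf Pm,s^2\Sigma)$ with $\Sigma$ invertible. Denote its density by $\phi_s$. It is independent of $z=(1-\mathsf P)\beta$, whose law does not depend on $s$. We use the coordinates
$$\xi=(a,\omega,z),\qquad a=\|b\|^2,\quad \omega=v/\|v\| .$$
With $m^\perp=(1-\mathsf P)m$, the path is recovered from $\xi$ and $s$ by
$$b=R_s\omega+m^\perp+sz,\qquad R_s=\big(a-\|m^\perp+sz\|^2\big)_+^{1/2}.$$
Changing $s$ at fixed $\xi$ changes the quadratic variation of $b$ and preserves its mass $a$.

By polar coordinates, $\xi$ has density $\frac12R_s^{D-2}\phi_s(R_s\omega)$ with respect to $da\,d\omega\,\mathbb P(dz)$. Put $\Gamma=\langle m^\perp+sz,sz\rangle$. At fixed $\xi$ we have $\dot R_s=-\Gamma/R_s$, so
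$$\dot b=sz-\frac{\Gamma v}{\|v\|^2}.$$
The score of $\xi$ is
$$S^0=\frac{\langle v-\mathsf Pm,\Sigma^{-1}(v-\mathsf Pm)\rangle}{s^2}-D+\frac{\Gamma}{\|v\|^2}\Big(\frac{\langle v-\mathsf Pm,\Sigma^{-1}v\rangle}{s^2}-(D-2)\Big). \tag{B.1}$$

**Lemma B.1.** *The score $S^0$ is centred. The moments of order 32 of $S^0$, $\|\dot b\|$ and $\|b\|_\infty/\|b\|$ are bounded uniformly in $m$ and $s$.*

*Proof.* The projection is injective on affine functions, so $\|\mathsf Pm\|\asymp\|m\|_\infty$. The density $\phi_s$ is bounded, and it is $O(e^{-c\|\mathsf Pm\|^2})$ on the ball $\|v\|\le\|\mathsf Pm\|/2$. Since $D>96$, the variable $\varrho=(1+\|m\|_\infty)/\|v\|$ has a uniformly bounded moment of order 96.

We have $|\Gamma|\lesssim(1+\|m\|)(1+\|\beta\|)^2$ and $\|b\|\ge\|v\|$. Each of the three variables is therefore $O((1+\varrho)^2(1+\|\beta\|_\infty)^3)$, and Hölder's inequality gives the moment bounds. Gaussian integration by parts in $v$, with $\operatorname{div}(v/\|v\|^2)=(D-2)/\|v\|^2$, shows that (B.1) is centred. ∎

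### B.2. Proof of Theorem 4.1

On a cell $C=[y,y+\delta]$, apply Section B.1 to $b_C(t)=\delta^{-1/2}b(y+\delta t)$. Under $Q$ and given the frame, these are independent bridges of the required form. Moreover,
$$\int_C\ell=\delta^2a_C,\qquad A(y+\delta t)=A(y)+\delta^2\int_0^t|b_C|^2 .$$

Consider the enlarged experiment in which the frame, all the $\xi_C$ and $\Pi$ are observed. The horizon $\tau$ and the values of $A$ at the knots are functions of these observations that do not involve $s$. In particular, neither the weight $w(\tau)$ in (4.1) nor the points above $\max X$ contribute to the score.

Up to factors free of $s$, the joint density is the product of the frame density, the cell densities and the Poisson likelihood on the range of $X$. The Poisson likelihood is smooth in $s$ and the radii $R_s$. Because of the factors $R_s^{D-2}$, the product is $C^1$ in $s$.

Given $(x,u)$, the frame consists of $10(J-1)+2$ conditionally Gaussian coordinates and two absorption times. Its density is proportional to $s^{-(10J-4)}e^{-T/(2s^2)}$, for a statistic $T$ with $T/s^2\sim\chi^2_{10J-4}$ under $Q$. The total score is thus
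$$S=S^{\rm fr}+\sum_CS_C,\qquad S_C=S_C^0+\int_C\frac{\dot A}A\,(d\Pi-KA\,dy),$$
where $S^{\rm fr}=T/s^2-(10J-4)$. Given the frame and the $\xi_C$, the Poisson integrals are independent and centred, with variances $i_C=K\int_C\dot A^2/A$.

**Lemma B.2.** *Uniformly in $J$, $K$ and the cell $C$,*
$$E_s\Big[\Big(S^{\rm fr}+\sum_CS_C^0\Big)^2\Big]\lesssim J,\qquad E_s[(S_C^0)^4]\lesssim1,\qquad E_s[i_C^2]\lesssim K^2J^{-8}.$$
*Moreover, $E_s[\Xi(\ell)]<\infty$, and $1/\Xi(\ell)$ has all moments.*

*Proof.* Under $Q$, the variable $\tau/s^2$ has the law of the Brownian hitting time of $u/s^2+|x|$. Hence $Q[e^{-2\tau}]=e^{-2u/s-2s|x|}$. Since $w(t)\lesssim e^{-t}$, the Cauchy–Schwarz inequality in (4.1) gives
$$E_s|Z|\lesssim\sup_{x,u}Q_{s,x,u}[Z^2]^{1/2} \tag{B.2}$$
for every variable $Z$.

Under $Q$, the $S_C^0$ are independent and centred given the frame. By Lemma B.1, the fourth $Q$-moment of $S^{\rm fr}+\sum S_C^0$ is $O(J^2)$. The first two bounds now follow from (B.2) and Lemma B.1.

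For $y$ in one of the three intervals $[y_0,y_0+l]$, let $\Theta(y)$ be the ratio of the maximum of $\ell$ on $[y_0,y]$ to its average there. Take $y=y_0+lt$ with $t$ fixed, and condition on the skeleton and $b(y)$. After rescaling, Lemma B.1 shows that $Q[\Theta(y)^{16}]\lesssim1$.

On the $k$th cell $C=[y,y+\delta]$ of this interval, $\dot A(y+\delta t)=2\delta^2\int_0^tb_C\cdot\dot b_C$. The Cauchy–Schwarz inequality yields, for $y'\in C$,
$$\frac{\dot A(y')^2}{A(y')}\le4\delta^2\|\dot b_C\|^2\,\frac{A(y')-A(y)}{A(y')}\le4\delta^2\|\dot b_C\|^2\,\frac{\int_C\ell}{A(y+\delta)} .$$
Here $\delta\le2lk/J^2$ and $y+\delta-y_0=lk^2/J^2$, so the last ratio is at most $2\Theta(y+\delta)/k$. Therefore
$$i_C\le64\,KJ^{-4}\,l^3\,\|\dot b_C\|^2\,\Theta(y+\delta).$$
Under $P_s$, the length $l$ has all moments. By (B.2), the product of the last two factors has a bounded fourth moment. This proves the third bound.

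Finally, $\ell(y)/A(y)\le\Theta(y)/(y-y_0)$, which gives $E_s[\Xi(\ell)]<\infty$. Since $A\le\tau$, we also have $\Xi(\ell)\ge(\tau/\sup\ell)^{3/4}$. ∎

Take $w$ supported in $[1,2]$ and $J=\lceil K^{1/4}\rceil$. By Lemma B.2,
$$E_s[S^2]\lesssim J+KJ^{-3}\lesssim K^{1/4}.$$
The densities $p_s$ of the enlarged experiment therefore satisfy
$$\int(\sqrt{p_{s_1}}-\sqrt{p_{s_0}})^2\le\frac14\log^2\Big(\frac{s_1}{s_0}\Big)\sup_sE_s[S^2]\lesssim K^{1/4}(s_1-s_0)^2 .$$
The squared Hellinger distance is subadditive over independent observations and does not increase under randomisation. By reductions 1 and 2, its value for the two laws in the theorem is $O(NK^{1/4}c^2\rho_n^2)=O(c^2)$. For small $c$, their total variation distance is at most $1/2$. The two error probabilities then sum to at least $1/2$. ∎

### B.3. The Gaussian limit of a cell

For the exact constant we reveal only the mass of each cell. We shall use
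$$\int_0^\infty\Big(1+\frac{(\pi t)^4}{4c}\Big)^{-2}dt=\frac38\,c^{1/4},\qquad c>0. \tag{B.3}$$

**Lemma B.3.** *In the setting of Section B.1, let $\Pi$ have conditional intensity $\Lambda(t)=\nu(1+\alpha\int_0^t|b|^2)$ on $[0,1]$. Put $S=S^0+\int(\dot\Lambda/\Lambda)(d\Pi-\Lambda\,dt)$. Suppose that, along a sequence,*
$$s\to s_0,\quad\nu\to\infty,\quad\|m\|\to\infty,\quad \frac m{\|m\|}\to e,\quad\alpha\|m\|^2\to0,\quad\alpha\|m\|\sqrt\nu\to\kappa>0,$$
*where $e$ is a constant unit vector. Then*
$$\limsup\mathbb E\big[\mathbb E[S\mid a,\Pi]^2\big]\le2+\tfrac34\sqrt{s_0\kappa}.$$

*Proof. The limit experiment.* With an independent Brownian motion $B$, let
$$\eta=s\langle e,\beta\rangle,\qquad dY_t=f(t)\,dt+dB_t,\qquad f(t)=2\kappa s\int_0^te\cdot\beta .$$
The Fisher information of $\eta$ is 2. Given $\eta$, the mean of $f$ does not depend on $s$. Its covariance operator is $4\kappa^2s^2$ times the inverse of the operator associated with the form $\int(\psi'')^2$ on $H_0^2$.

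This space is contained in $H^2\cap H_0^1$, where the form has eigenvalues $(\pi j)^4$. By the min-max principle and (B.3), the information in $(\eta,Y)$ at $s_0$ is at most
$$2+2\sum_{j\ge1}\Big(1+\frac{(\pi j)^4}{4\kappa^2s_0^2}\Big)^{-2}\le2+\tfrac34\sqrt{s_0\kappa}. \tag{B.4}$$

Enlarge the limit experiment by $z$ and by the component of $s\mathsf P\beta$ orthogonal to $\mathsf Pe$. With these variables and $\eta$ fixed, the derivative of $s\beta$ is $sz-s\langle e,z\rangle\mathsf Pe/\|\mathsf Pe\|^2$. This is the limit of $\dot b$, because
$$\frac{\Gamma}{\|v\|}\to\frac{s_0\langle e,z\rangle}{\|\mathsf Pe\|},\qquad \frac v{\|v\|}\to\frac{\mathsf Pe}{\|\mathsf Pe\|},\qquad\frac\Gamma{\|v\|^2}\to0 .$$
By (B.1), the score of the enlarged limit experiment at $s_0$ is $S_\infty=\lim S^0+\int\dot f\,dB$. Thus $\mathbb E[S_\infty\mid\eta,Y]$ is the score of $(\eta,Y)$, and (B.4) bounds its second moment.

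*A coupling.* Start from $(\beta,\eta,Y)$ at $s_0$. Consider
$$\frac{\|m+s\beta\|^2-\|m\|^2}{2\|m\|}$$
as a function of the coefficient of $e\sin(\pi t)$ in $\beta$, with the other coefficients fixed. It converges locally in $C^1$ to the non-constant affine function $s_0\langle e,\beta\rangle$. With probability tending to one, we can therefore change this coefficient by $o_{\mathbb P}(1)$ to obtain $\beta^*$ with
$$a^*:=\|m+s\beta^*\|^2=\|m\|^2+2\|m\|\eta .$$
By a one-dimensional change of variables and Scheffé's lemma, the law of $\beta^*$ tends to that of $\beta$ in total variation.

Next we round Gaussian increments to counts, a device used in [8]. Let $\Lambda_0(t)=\nu(1+\alpha\int_0^t|m|^2)$, and divide $[0,1]$ into $M$ equal intervals $I$. On each $I$, round $(\int_I\Lambda_0+\sqrt\nu\int_IdY)_+$ to an integer, and place that many independent points with density proportional to $\Lambda_0$. Call the result $\Pi^*$.

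For fixed $M$ and $\beta$, the local limit theorem shows that $\Pi^*$ is asymptotically, in total variation, a PPP with intensity $\Lambda_0(1+f_M/\sqrt\nu)$. Here $f_M$ is the step function of averages of $f$. The intensity belonging to $\beta^*$ is $\Lambda_0+\sqrt\nu(f+o(1))$, and $\Lambda_0/\nu\to1$.

The squared Hellinger distance of two PPPs is at most $\int(\sqrt{\Lambda_1}-\sqrt{\Lambda_2})^2$, which here tends to $\frac14\int(f-f_M)^2$. If $M\to\infty$ sufficiently slowly, the total variation distance between the laws of $(\beta^*,\Pi^*)$ and $(\beta,\Pi)$ thus tends to zero.

By construction, $\nu^{-1/2}(\Pi^*[0,t]-\int_0^t\Lambda_0)\to Y_t$ uniformly in probability. Evaluated at $\beta^*$, the function $\sqrt\nu\,\dot\Lambda/\Lambda$ tends to $\dot f$ uniformly, and its derivative converges in $L^1$. Integration by parts gives $S(\beta^*,\Pi^*)\to S_\infty$ in probability.

*Conclusion.* For $|Z|\le c$ and any statistic $T$,
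$$\mathbb E\big[\mathbb E[Z\mid T]^2\big]=\sup_{|g|\le c}\mathbb E[2Zg(T)-g(T)^2].$$
This expression is Lipschitz in total variation with respect to the law of $(Z,T)$. With probability tending to one, $(a^*,\Pi^*)$ is a function of $(\eta,Y)$ and independent randomness. Writing $[\,\cdot\,]_c$ for truncation at $\pm c$, we conclude that
$$\limsup\mathbb E\big[\mathbb E[[S]_c\mid a,\Pi]^2\big]\le\mathbb E\big[\mathbb E[[S_\infty]_c\mid\eta,Y]^2\big].$$
We have $\Lambda\ge\nu$ and $|\dot\Lambda|\lesssim\sqrt\nu(1+\|\beta\|)\|\dot b\|$. By Lemma B.1, $S$ is bounded in $L^4$. Letting $c\to\infty$ completes the proof. ∎

### B.4. Proof of Theorem 4.2: the lower bound

Now $K=n\lambda$. Put $s_0=1/\sigma_0$ and $\mathcal I=\frac34\sqrt{s_0}\,\Xi(\ell)$. By Brownian scaling,
$$4\sigma_0^4\,E_{s_0}[1/\mathcal I]=\frac{16}3\,\sigma_0^{15/4}\,\mathbb E[\tau^{-3/8}]\;\mathbb E[1/\Xi(L)]. \tag{B.5}$$
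This is positive and finite by Lemma B.2. We prove that (B.5) is a lower bound when $\tau\ge1$, and in Section B.5 that it is an upper bound when $\tau\le1$. Concentrating $w$ near one then proves the theorem.

All limits are taken as $K\to\infty$ along an arbitrary sequence $s\to s_0$, which gives the required uniformity. To work on one probability space, we realise $Q_{s,x,s^2u}$ from $Q_{1,x,u}$ by multiplying $b$ by $s$. Since $Q_{s,x,s^2u}[w(\tau)]\lesssim e^{-c(|x|+u)}$, upper limits for bounded variables pass through the integral in (4.1).

Fix $\varepsilon>0$ and take $J=\lceil\varepsilon K^{1/4}\rceil$. Let $\mathcal G$ be generated by the frame and the masses $a_C$, and let $\mathcal D=\mathcal G\vee\sigma(\Pi)$. Put
$$\bar S=E_s[S\mid\mathcal D],\qquad j_C=E_s\big[E_s[S_C\mid\mathcal D]^2\mid\mathcal G\big].$$
These conditional expectations can be computed under $Q$, because $w(\tau)$ is $\mathcal G$-measurable.

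Let $g$ be a bounded functional of $\ell$ that is continuous in the supremum norm. Let $g_K$ be its value at the linear interpolation of $\ell$ between the knots. Given $\mathcal G$, the pairs $(\xi_C,\Pi|_C)$ are independent. Lemma B.2 therefore gives
$$E_s[g_K^2\bar S^2]\le O(J)+\sum_CE_s[g_K^2j_C], \tag{B.6}$$
where the constant in $O(J)$ does not depend on $\varepsilon$. For fixed $\varepsilon$, the same lemma bounds the $j_C$ uniformly in $L^2(P_s)$.

Fix one of the three intervals and $t\in(0,1)$. Let $C=[y,y+\delta]$ be its cell with index $\lceil tJ\rceil$. This cell shrinks to $y_t=y_0+lt^2$, where $\ell(y_t)>0$ almost surely, and $K^{1/4}\delta\to2lt/\varepsilon$.

Under $Q$, condition on the frame and the other $\xi_{C'}$. Lemma B.3 applies almost surely, with
$$\nu=K\delta A(y),\qquad\alpha=\frac{\delta^2}{A(y)},\qquad\kappa=\Big(\frac{2lt}\varepsilon\Big)^2\sqrt{\frac{\ell(y_t)}{A(y_t)}},$$
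and bounds the upper limit of the conditional mean of $j_C$.

To use this bound under $P_s$, first truncate $j_C$. Then replace $w(\tau)$ by $w(\tau-\delta^2a_C)$, which is measurable with respect to the conditioning variables and differs from it by $o(1)$. Apply the reverse Fatou lemma, and remove the truncation using the $L^2$-bound. This yields
$$\limsup E_s[g_K^2j_C]\le E_{s_0}\Big[g^2\Big(2+\frac34\sqrt{s_0}\,\frac{2lt}\varepsilon\Big(\frac{\ell(y_t)}{A(y_t)}\Big)^{1/4}\Big)\Big].$$
The sum over the cells of an interval is $J$ times the integral over $t$, and $dy_t=2lt\,dt$. Hence (B.6) and a second application of the reverse Fatou lemma give
$$\limsup K^{-1/4}E_s[g_K^2\bar S^2]\le E_{s_0}[g^2\mathcal I]+O(\varepsilon). \tag{B.7}$$

We finish with a weighted form of the van Trees inequality [10]. Take a smooth density on $[-1,1]$ that vanishes at the endpoints and has finite Fisher information. Rescale it to a prior $q$ for $\log s$, centred at $\log s_0$, with width proportional to $cK^{-1/8}$ and support inside the neighbourhood in the theorem.

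By clipping, reduction 2 and Jensen's inequality, it suffices to consider bounded $\mathcal D$-measurable estimators. Integration by parts in $\log s$ gives, under the joint law of parameter and observations,
$$\mathbb E\big[g_K(\hat\sigma^2-\sigma^2)(\bar S+\dot q/q)\big]=-2\,\mathbb E[g_K\sigma^2].$$
We have $\mathbb E[(\dot q/q)^2]=O(K^{1/4}c^{-2})$. Apply the Cauchy–Schwarz inequality and (B.7), and let $c\to\infty$ and $\varepsilon\to0$. We obtain
$$\lim_{c\to\infty}\liminf_{n\to\infty}\mathcal R_n(c)\ge\frac{4\sigma_0^4\,(E_{s_0}g)^2}{E_{s_0}[g^2\mathcal I]} .$$
By Lemma B.2, the measure $(1+\mathcal I)P_{s_0}$ is finite and $1/\mathcal I$ is square integrable under it. Approximating $1/\mathcal I$ by bounded continuous $g$ gives the lower bound (B.5). ∎

### B.5. Proof of Theorem 4.2: the upper bound

Let $\tau\le1$. By reduction 2 we may assume that $\Pi$ is observed under $P_s$. We estimate $\gamma=s^2$, and write $\gamma_0=s_0^2$.

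*The estimator.* Consider the form $\int(\psi'')^2$ on $\{\psi\in H_0^2[0,1]:\int\psi=0\}$. Let $\psi_j$ be its $L^2$-orthonormal eigenfunctions and $\mu_j$ its eigenvalues. The $\psi_j$ are smooth, and we choose each to be symmetric or antisymmetric about $1/2$. The domain has codimension three in $H^2\cap H_0^1$, so $\mu_j\le\pi^4(j+3)^4$.

Fix $\varepsilon>0$ and $M\in\mathbb N$. We now use deterministic cells $C_k=[k\delta,(k+1)\delta)$ with $\delta=K^{-1/4}/\varepsilon$. Write the points of $\Pi$ in $C_k$ as $(k+t_i)\delta$, and put
$$Z_{jk}=\frac1{K\delta}\sum_{i\ne i'}\psi_j''(t_i)\psi_j''(t_{i'}),\qquad D_{jk}=-4\delta^2\sum_i(\psi_j^2)'(t_i).$$
From the preceding cell, form $\hat\ell_k=(\varepsilon^4D_{1,k-1}/4)_+$ and $\hat A_k=\Pi(C_{k-1})/(K\delta)$. Define
$$v_j(\ell,A)=4\gamma_0\varepsilon^{-4}\ell+\mu_jA,\qquad c_j=\frac{4\varepsilon^{-4}\ell}{(v_j+1/M)^2},\qquad c_{jk}=c_j(\hat\ell_k,\hat A_k).$$
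The functions $c_j$ are bounded and continuous on $[0,\infty)^2$. Our estimator is
$$\hat\gamma=\frac{\sum c_{jk}Z_{jk}}{\sum c_{jk}D_{jk}},$$
where both sums run over $j\le M$ and $|k\delta|\le M$. Set $\hat\gamma=\gamma_0$ if the denominator vanishes.

*The denominator.* Given $\ell$, the variable $D_{jk}$ has mean $4\varepsilon^{-4}\int_0^1\psi_j^2(t)\ell((k+t)\delta)dt$ and variance $O(\delta)$. Thus $\varepsilon^4D_{jk}/4$ and $\hat\ell_k$ approximate $\ell(k\delta)$ in conditional mean square, uniformly in $k$. Likewise, $\hat A_k$ approximates $A(k\delta)$. Hence, in probability,
$$\delta\sum c_{jk}D_{jk}\to\mathcal J:=\int_{-M}^M\sum_{j\le M}4\varepsilon^{-4}\ell\,c_j(\ell,A)\,dy>0. \tag{B.8}$$

*The numerator.* Work under $Q$. Condition on the skeleton and all values $b(k\delta)$, and then reveal $b$ and $\Pi$ cell by cell, from the bottom up. The weights $c_{jk}$ are predictable.

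At most four cells contain an endpoint of the three intervals. Since $\ell$ is Hölder continuous of order $2/5$, these cells contribute $O_{\mathbb P}(\delta^{-1/5})$ to $\sum c_{jk}(Z_{jk}-\gamma D_{jk})$. We discard them.

On any other cell in the range of $X$, the rescaled path is $b=\bar m+\tilde b$, where $\bar m$ is constant and $\tilde b(t)=\zeta(t-\frac12)+s\beta(t)$. Given the skeleton, the increments $\zeta=\zeta_k$ are Gaussian with bounded means and variances. Integration by parts shows that
$$Q[Z_{jk}-\gamma D_{jk}\mid\ell]=\frac\delta{\varepsilon^4}\Big[\Big(\int\psi_j'|b|^2\Big)^2-4s^2\int\psi_j^2|b|^2\Big]. \tag{B.9}$$
Since $\int\psi_j=0$,
$$\int\psi_j'|b|^2=2s\,\bar m\cdot\int\psi_j'\beta+\int\psi_j'|\tilde b|^2, \tag{B.10}$$
and the vectors $\int\psi_j'\beta$ are independent and standard normal.

The mean over $\beta$ of the bracket in (B.9) is a polynomial of degree at most two in $\bar m$. By (B.10), its quadratic part vanishes. It is invariant under $\zeta\mapsto-\zeta$, by time reversal, and under $(\bar m,\zeta)\mapsto(-\bar m,-\zeta)$. It is therefore even in $\bar m$, so its linear part vanishes as well. What remains is $O(1+|\zeta|^4)$. The predictable means of the terms $c_{jk}(Z_{jk}-\gamma D_{jk})$ thus sum to $O_{\mathbb P}(1)$.

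For the variances, write $(K\delta)^{-1/2}\sum_i\psi_j''(t_i)$ as $-\varepsilon^{-2}\sqrt\delta\int\psi_j'|b|^2$ plus a compensated Poisson integral. By (B.10), the first terms are, up to errors of order $\sqrt\delta$, independent centred normal variables with variance $4\gamma\varepsilon^{-4}\ell(k\delta)$. Given $\ell$, the Poisson integrals have covariance $\operatorname{diag}(\mu_jA(k\delta))$ up to order $\delta$, and higher cumulants of order at most $(K\delta)^{-1/2}$.

The diagonal term omitted from $Z_{jk}$, and $D_{jk}$, have predictable variances of order at most $\delta$. All these bounds hold in every fixed conditional moment, with factors polynomial in $\ell(k\delta)$, $A(k\delta)$ and $|\zeta_k|$. The predictable covariance of $(Z_{jk}-\gamma D_{jk})_{j\le M}$ is therefore $\operatorname{diag}(2v_j^2)$, up to errors whose average over $k$ tends to zero in probability. The same conclusions hold outside the range of $X$, where $\ell=0$.

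It follows that $\sqrt\delta\sum c_{jk}(Z_{jk}-\gamma D_{jk})$ is, up to $o_{\mathbb P}(1)$, a martingale whose predictable variation converges in probability to
$$2\int_{-M}^M\sum_{j\le M}c_j^2v_j^2\,dy\le2\mathcal J .$$

*The risk.* Both $\mathcal J$ and $\tau$ are limits of positive variables $\mathcal J_K$ and $\tau_K$ that are measurable with respect to the initial conditioning. For $\epsilon'>0$, stop the martingale before its predictable variation exceeds $2(1+\epsilon')\mathcal J_K$. This changes it with probability tending to zero, and bounds its conditional second moment by the same quantity.

Now use (B.8), the conditional Jensen inequality and (4.1), with $w(\tau_K)$ approximating $w(\tau)$. Letting $\epsilon'\to0$, we obtain for every $c'>0$
$$\limsup E_s\big[K^{1/4}(\hat\gamma-\gamma)^2\wedge c'\big]\le E_{s_0}\Big[\frac2{\varepsilon\mathcal J}\wedge c'\Big].$$
Clip $\hat\gamma$ to the values of $\gamma$ allowed in $\mathcal R_n(c)$, and put $\hat\sigma^2=1/\hat\gamma$. The normalised loss is then bounded. For some $c'$ depending only on $c$ and $\sigma_0$,
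$$\limsup_n\mathcal R_n(c)\le\sigma_0^8\,E_{s_0}\Big[\frac2{\varepsilon\mathcal J}\wedge c'\Big].$$

As $M\to\infty$,
$$\mathcal J\uparrow\gamma_0^{-2}\int_{\{\ell>0\}}\sum_{j\ge1}\Big(1+\frac{\varepsilon^4\mu_jA}{4\gamma_0\ell}\Big)^{-2}dy .$$
The bound on $\mu_j$, (B.3) and Fatou's lemma give
$$\liminf_{\varepsilon\to0}\lim_{M\to\infty}\varepsilon\mathcal J\ge\frac38\,\gamma_0^{-7/4}\,\Xi(\ell)=\frac{\sigma_0^4\,\mathcal I}2 .$$
Consequently $\limsup_n\mathcal R_n(c)\le4\sigma_0^4E_{s_0}[1/\mathcal I]$ for every $c$, which is the upper bound (B.5). ∎

## References

[1] Barlow, M. T. and Yor, M. (1982). Semi-martingale inequalities via the Garsia–Rodemich–Rumsey lemma, and applications to local times. *J. Funct. Anal.* 49.

[2] Biane, Ph. and Yor, M. (1988). Sur la loi des temps locaux browniens pris en un temps exponentiel. *Séminaire de Probabilités* XXII.

[3] Bibinger, M. (2024). Inference on the intraday spot volatility from high-frequency order prices with irregular microstructure noise. *J. Appl. Probab.* 61, 858–885.

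[4] Bibinger, M., Grüber, A. and Jirak, M. (2026). Asset-specific limit order microstructure noise: Parameter estimation and empirical evidence. arXiv:2608.05838.

[5] Bibinger, M., Hautsch, N. and Ristig, A. (2026). Jump detection in high-frequency order prices. *J. Econometrics* 253, 106133.

[6] Bibinger, M., Jirak, M. and Reiß, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. *Ann. Appl. Probab.* 26, 2754–2790.

[7] Bouleau, N. and Yor, M. (1981). Sur la variation quadratique des temps locaux de certaines semimartingales. *C. R. Acad. Sci. Paris* 292.

[8] Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32.

[9] Chen, X., Li, W. V., Marcus, M. B. and Rosen, J. (2010). A CLT for the $L^2$ modulus of continuity of Brownian local time. *Ann. Probab.* 38.

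[10] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

[11] Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5.

[12] Hu, Y. and Nualart, D. (2009). Stochastic integral representation of the $L^2$ modulus of Brownian local time and a central limit theorem. *Electron. Commun. Probab.* 14.

[13] Leuridan, C. (1998). Le théorème de Ray–Knight à temps fixe. *Séminaire de Probabilités* XXXII.

[14] Liu, Z., Kong, X.-B. and Jing, B.-Y. (2018). Estimating the integrated volatility using high-frequency data with zero durations. *J. Econometrics* 204, 18–32.

[15] Najnudel, J. (2007). Penalizations of the Brownian motion by a functional of its local times. arXiv:math/0701526.

[16] Pitman, J. and Yor, M. (1982). A decomposition of Bessel bridges. *Z. Wahrsch. Verw. Gebiete* 59.
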